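# Variational Learning Can Find Sharper Solutions: A Tight Sharpness Floor for Networks with a Wide Factorized Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge of Stability analyses of Variational Learning suggest that a larger posterior variance, or fewer posterior samples, gives flatter solutions. We prove a lower bound on sharpness that moves in the opposite direction. It concerns variational gradient descent on the square loss of a smooth network containing a factorized layer of inner width $n\to\infty$, with a fixed isotropic posterior of variance proportional to $1/n$. Unless the initialization is extremely close to rank-deficient, the iterates leave every compact set of nondegenerate zero-loss solutions whose sharpness is below an explicit floor. The floor rises with the variance and falls with the number of samples. It is attained by the two-layer linear network with one data point, for which we find the exact limiting sharpness and the exact stability threshold. In that example, sampling noise alone can drive the sharpness from nearly zero to nearly the edge of stability, and the sharpness predicted by the hypothesis of Ghosh et al. (2025) can be wrong by an unbounded factor.

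## 1 Introduction

Variational Learning (VL) trains a network with gradients evaluated at randomly perturbed weights, and it works well at scale (Shen et al., 2024). Ghosh et al. (2025) propose an explanation based on the Edge of Stability (EoS). Under Gradient Descent (GD) with learning rate $\rho$, the *sharpness*, or operator norm of the Hessian, tends to settle near $2/\rho$ (Cohen et al., 2021). For VL with posterior variance $\sigma^2$ and $N$ samples per step, Ghosh et al. derive a smaller threshold on quadratics, which decreases with $\sigma^2/N$. They conjecture that the sharpness follows this threshold on general losses.

This raises the question of how flat VL can make a solution. A quadratic model cannot answer it, because its Hessian never changes. It also misses an effect of width. In a network, each sample has its own Jacobian, so the sampled gradient has a small random component in many directions where the Hessian vanishes. These components accumulate in the weights and can increase the curvature.

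In this work, we compute the resulting limit on flatness. We consider the square loss of a smooth network in which one weight matrix is a product $UV^\top$ of inner width $n$, and let $n\to\infty$ with $n\sigma^2$ fixed. Theorem 3.1 gives a sharpness floor below which VL cannot remain near nondegenerate solutions. Theorem 4.1 shows that the floor is attained. For the loss $\frac12(u^\top v)^2$ with one sample and $\kappa=\rho n\sigma^2<1$, a run started at a minimum of sharpness in $(0,2/\rho)$ settles at sharpness

$$\frac2\rho\cdot\frac{\kappa^2}{2-\kappa}.$$

This value *increases* with the variance and reaches the edge as $\kappa\to1$. For $\kappa>1$ the sharpness exceeds every fixed bound. By contrast, GD never leaves its starting point, and the exact variational optimum has sharpness zero.

## 2 Variational Learning with a Wide Layer

Variational GD (VGD) learns the mean $m$ of a posterior with fixed shape:

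$$m_{t+1}=m_t-\frac{\rho}{N}\sum_{i=1}^N\nabla\ell(m_t+\epsilon_{t,i}).\tag{1}$$

All coordinates of the vectors $\epsilon_{t,i}/\sigma$ are independent. They have a common law $\nu$ with mean 0, variance 1 and finite eighth moment. The Gaussian is the main case.

The parameters are $U\in\mathbb R^{p_1\times n}$, $V\in\mathbb R^{p_2\times n}$ and a vector $\omega$ of other weights, which may be absent. The loss is

$$\ell=\tfrac12|r|^2,\qquad r=f(UV^\top,\omega)-y\in\mathbb R^k,\tag{2}$$

where $f(Z,\omega)$ is any $C^2$ map. It may be a nonlinear network of any depth, evaluated on any data.

We take $\sigma^2=s/n$, the usual scale of initialization variances, and let $n\to\infty$ with $f,y,\rho,s,N,\nu$ fixed. *With high probability* means with probability tending to one, uniformly over the permitted initializations. We follow the iterates up to the horizon $H_n=n^{11/10}$, or $H_n=\exp(n^{1/11})$ if $\nu$ is Gaussian.

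Let $W=\binom UV$ and $X=WW^\top$. We call $z=(X,\omega)$ the *state*. Its dimension does not depend on $n$. It determines $r$, the tangent kernel $K=[\langle\nabla r_a,\nabla r_{a'}\rangle]$, and the matrices

$$F_a=\nabla_Zf_a,\qquad \Gamma=[\langle F_a,F_{a'}\rangle]_{a,a'\le k}.$$

A *solution* is a state with $r=0$. Its sharpness is $\lambda=\|K\|$.

**Definition 2.1 (Regularity).** A state is *regular* if $\Gamma$, $\sum_aF_aF_a^\top$ and $\sum_aF_a^\top F_a$ are positive definite.

Regularity places no rank condition on $X$. Every state is regular in matrix completion when each row and column is observed. The same holds for two-layer linear regression with an invertible input second-moment matrix $\Sigma_x$, whose loss has the form (2), up to a constant, with $f(Z)=Z\Sigma_x^{1/2}$.

### 2.1 The Threshold for Quadratics

For a quadratic loss and Gaussian noise, Ghosh et al. prove that a step of (1) lowers the expected loss if each eigenvalue satisfies $\lambda_i<(2/\rho)\operatorname{VF}(Nc_i/\sigma^2)$. Here $c_i$ is the squared gradient component along the $i$th eigenvector. Their Variational Factor is characterized by

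$$\hat x=2\operatorname{VF}(\beta)\quad\Longleftrightarrow\quad \hat x^3=\rho^2\beta\,(2-\hat x).\tag{3}$$

Their Hypothesis 1 asserts that, on general losses, the sharpness hovers around this threshold for $i=1$.

The threshold depends on the current gradient, so it does not determine where the sharpness settles. Indeed, on a scalar quadratic with any curvature $0<\lambda<2/\rho$, the stationary mean of $Nc_1/\sigma^2$ is $\rho\lambda^3/(2-\rho\lambda)$. At this value the threshold equals $\lambda$ itself.

## 3 A Sharpness Floor for Variational Learning

For $\kappa>0$ and $0<x\le2$, define

$$h(x)=N(2-x)+x,\qquad g(x)=\frac{\kappa\,(x+\kappa)\,h(x)}{N\,x\,(h(x)+\kappa)}.\tag{4}$$

The function $g$ decreases strictly from $+\infty$ to $g(2)=\kappa/N$. For $\kappa\le N$, the *Sharpness Floor* $\operatorname{SF}_N(\kappa)$ is the root of $g(x)=1$. For $\kappa>N$, we set $\operatorname{SF}_N(\kappa)=\infty$.

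To each regular solution we assign

$$\kappa=\rho s\,\lambda_{\min}(\Gamma),\qquad \bar\kappa=\rho s\sqrt{\frac{\operatorname{tr}\Gamma^3}{\operatorname{tr}\Gamma}},\qquad x_{\rm floor}=\max\Big\{\operatorname{SF}_N(\kappa),\ \min\Big(1,\frac{\bar\kappa^2}{N+1}\Big)\Big\}.$$

The first term is the tight one. The second remains useful when $\Gamma$ is badly conditioned.

**Theorem 3.1.** *In the setting of Section 2, let $\mathcal C$ be a compact set of regular solutions, each satisfying $\rho\lambda<x_{\rm floor}$. There are $\varepsilon,T>0$, independent of $n$, with the following property. If $\det X_0\ge e^{-L}$ with $1\le L\le n^{1/11}$, then with high probability the state is farther than $\varepsilon$ from $\mathcal C$ at some step $t\le TLn$.*

The proof is in Appendix B. The set $\mathcal C$ may contain rank-deficient solutions. The eigenvalues of $X_0$ may be polynomially small in $n$, at the cost of a factor $\log n$ in the time.

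For a general network, the theorem does not say where the iterates go. For example, they may move to a region where $\Gamma$ is smaller. When $f$ is linear, $x_{\rm floor}$ is a constant and the sharpness must rise.

**Corollary 3.2.** *Suppose that $f$ is linear in $Z$, $\omega$ is absent, and the states are regular. Let $x<\min(x_{\rm floor},2)$ and $d_0>0$. There are $\varepsilon,T>0$ such that, if $\ell(m_0)\le\varepsilon$ and $\det X_0\ge d_0$, then with high probability $\|\nabla^2\ell(m_t)\|>x/\rho$ for some $t\le Tn$.*

The floor is increasing in $\kappa$ and decreasing in $N$. It satisfies (Appendix C)

$$\operatorname{SF}_N(\kappa)\ge\min\Big(1,\frac{\kappa^2}N\Big),\qquad \operatorname{SF}_N(\kappa)\ge2-\frac4\kappa\quad\text{if }\kappa^2\ge4N.\tag{5}$$

Thus VGD needs $N\ge\kappa$ samples to remain near a regular solution at all. It needs $N\ge\kappa^2/x$ samples if that solution has sharpness $x/\rho$ with $x<1$.

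### 3.1 Nature of the Sharpening

Gradient flow conserves $\det X$, whatever $f$ is. VGD breaks this conservation law in three ways. Smoothing the loss lowers the determinant, and so does the finite step size. Sampling raises it, because the update of $W$ contains a multiple of the perturbation, which is almost orthogonal to the rows of $W$. The floor is the sharpness below which the third effect wins.

Oscillations of the residual amplify the last two effects. The step-size effect is responsible for the self-stabilization of GD (Damian et al., 2023). When $\kappa>N$, the sampling effect is the larger of the two even at the edge.

### 3.2 Comparison with Known Effects of Weight Noise

The closest precedent is Orvieto et al. (2023). They find a term of order $n\sigma^4$ in the expected loss of wide networks, and observe that perturbing all layers then regularizes poorly. For two-layer linear networks that term does not depend on the weights. Our results concern the sampled iteration, and give its dependence on $\rho$ and $N$.

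The descent theorems of Ghosh et al., and of Marusic et al. (2026) for a learned covariance, concern a single step and are consistent with ours. Both works infer that fewer samples give flatter solutions. The next section shows that, for a fixed covariance, this inference is false in general.

## 4 An Example That Attains the Floor

Consider

$$\ell(u,v)=\tfrac12(u^\top v-y)^2,\qquad u,v\in\mathbb R^n.\tag{6}$$

Here $\Gamma=1$ and $\kappa=\rho n\sigma^2$. The global minima have sharpness $|u|^2+|v|^2$, which takes every value in $[2|y|,\infty)$. The expected loss is $\frac12\big(r^2+\sigma^2(|u|^2+|v|^2)+n\sigma^4\big)$, so the exact variational optimum has limiting sharpness $2|y|$.

**Theorem 4.1.** *Run VGD on (6), scaled as in Section 2, from a global minimum whose sharpness $\lambda_0\in(0,2/\rho)$ does not depend on $n$. Each of the following holds with high probability.*

*(a) Suppose $\kappa/N+\rho^2y^2<1$, and let $x_*\in(2\rho|y|,2)$ be the unique root of*

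$$g(x)+\frac{4\rho^2y^2}{x^2}=1.\tag{7}$$

*The loss is $O(n^{-2/5})$ up to time $H_n$. For each $\varepsilon>0$ there is a constant $T$ such that*

$$\big|\rho\|\nabla^2\ell(m_t)\|-x_*\big|\le\varepsilon\qquad\text{for all }Tn\le t\le H_n.$$

*(b) If $\kappa/N+\rho^2y^2>1$, the loss exceeds a positive constant, independent of $n$, within $O(n)$ steps.*

*(c) If $y=0$ and $\kappa>N$, the sharpness exceeds any prescribed constant within $O(n)$ steps.*

The proof is in Appendix C. For $y=0$ we have $x_*=\operatorname{SF}_N(\kappa)$. Hence the function $\operatorname{SF}_N$ in Theorem 3.1 cannot be increased for any $N$ and any $\kappa<N$.

Parts (a) and (b) give the exact stability threshold of this network. Apart from the case of equality, VGD keeps the loss small if and only if the flattest minimum satisfies

$$2|y|<\frac2\rho\sqrt{\Big(1-\frac{\rho n\sigma^2}{N}\Big)_+}.$$

**Effect of variance and sample size.** The value $x_*$ is strictly increasing in $\sigma^2$ and strictly decreasing in $N$. It is also not a function of $\sigma^2/N$. With $y=0$, the pair $(\kappa,N)=(0.1,1)$ gives $x_*<0.011$, while $(100,1000)$ gives $x_*\ge1.96$ by (5).

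**Effect of posterior shape.** Neither the floor nor $x_*$ depends on $\nu$. At equal variance, coordinatewise Student-t noise with more than eight degrees of freedom gives the same limit as Gaussian noise.

### 4.1 The Variational Factor in This Example

**Proposition 4.2.** *In Theorem 4.1(a), let the noise be Gaussian, and let $t\le H_n$ with $t/n\to\infty$. Let $\hat x/\rho$ be the threshold of Hypothesis 1 at step $t$. Then, in distribution,*

$$\frac{\hat x^3}{2-\hat x}\ \longrightarrow\ \Big(1+\frac\kappa{x_*}\Big)\frac{x_*^3}{2-x_*}\,\chi_1^2 .$$

Take $N=1$ and $y=0$, so that $x_*=2\kappa^2/(2-\kappa)$. Letting $n\to\infty$ and then $\kappa\to0$, the ratio of predicted to actual sharpness behaves as $(\chi_1^2/\kappa)^{1/3}$. It tends to infinity in probability. So Hypothesis 1 does not hold for all smooth losses, even up to a constant factor.

## 5 Conclusion and Discussion

For networks with a wide factorized layer, Monte Carlo sampling limits how flat VGD can remain, and the limit rises with the noise. The example (6) attains this limit and has a stability threshold that depends on the width through $n\sigma^2$.

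Our results assume a fixed covariance, the square loss, and no nonlinearity between $U$ and $V$. They do not contradict the experiments of Ghosh et al., which use other architectures. Whether a floor survives when the wide units can saturate or switch off, or when the covariance is learned, remains open.

# Supplementary Material

## A Related Works

**Flattening by noise.** Label noise induces a slow drift towards flat minima (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). Small weight noise does the same in matrix factorization (Liu et al., 2021). Liao et al. (2026) explain how minibatch noise holds the sharpness below $2/\rho$. We borrow from this literature the separation between a fast residual and a slow drift along the minima.

**Sharpening by noise.** Ziyin et al. (2024) show that the noise equilibria of SGD can be sharper than the initialization. Xu et al. (2026) obtain arbitrarily sharp solutions from anisotropic label noise, by minimizing a modified loss as the learning rate vanishes. In our setting the noise is isotropic, the learning rate is fixed, and the results concern the iterates themselves.

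**Tools.** Conservation of $\det X$ follows from the conservation of $U^\top U-V^\top V$ (Arora et al., 2018; Du et al., 2018). Kunin et al. (2021) study how noise and finite steps break such laws. Lewkowycz et al. (2020) analyze GD on the model (6) at large learning rates. The correction term in Lemma B.1 is an instance of the perturbed test function method (Kushner, 1984).

## B Proof of Theorem 3.1

We expand one step of VGD, give a criterion for a function of the state to grow, and verify the criterion for $\log\det X$.

Replacing $(f,y)$ by $\sqrt\rho\,(f,y)$, we assume $\rho=1$. A prime denotes the next iterate, a bar denotes an average over the $N$ samples, and expectations are conditional on the current iterate. Constants are uniform over bounded sets of states and do not depend on $n$, which is always taken large.

**Step 1: One step of VGD.** Define

$$A_a=\begin{pmatrix}0&F_a\\F_a^\top&0\end{pmatrix},\quad A(e)=\sum_ae_aA_a,\quad \Lambda=\sum_aA_a^2,\quad \mathcal K(Y)=[\operatorname{tr}(A_aYA_{a'})].$$

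Let $J=\partial f/\partial\omega$ and $G=K+s\Gamma$. Then

$$\nabla_Wr_a=A_aW,\qquad \mathcal K(I)=2\Gamma,\qquad K=\mathcal K(X)+JJ^\top.$$

Regularity means $\Gamma\succ0$ and $\Lambda\succ0$.

Let $E_i$ and $\epsilon_i^\omega$ be the perturbations of $W$ and $\omega$, and let $\mathbf E$ stack $E_1,\dots,E_N$ vertically. Write $W=X^{1/2}Q$ with $QQ^\top=I$, and put

$$\zeta=\|\mathbf EQ^\top\|+\|\mathbf E\mathbf E^\top-sI\|+\sum_i|\epsilon^\omega_i|,\qquad b=|r|+\zeta.$$

Both matrices have fixed size, and their entries are sums of independent centered variables. The moment assumption therefore gives $\mathbb E\zeta^4=O(n^{-2})$.

Call a step *good* if $\zeta\le n^{-1/5}$. A step fails to be good with probability $O(n^{-6/5})$. In the Gaussian case, Bernstein's inequality improves this to $O(e^{-cn^{3/5}})$. So with high probability all steps before $H_n$ are good.

Set $e_i=r+\xi_i$, where

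$$\xi_{i,a}=\langle A_aW,E_i\rangle+\tfrac12\operatorname{tr}(A_aE_iE_i^\top)+(J\epsilon^\omega_i)_a .$$

Since $\operatorname{tr}A_a=0$, we always have $|\xi_i|=O(\zeta)$. The middle term is a sum of products of two distinct noise coordinates. It is therefore uncorrelated with every single coordinate, and has covariance $n\sigma^4\Gamma$. Hence

$$\mathbb E\xi_i=0,\qquad \mathbb E\xi_i\xi_i^\top=\sigma^2G,\qquad \mathbb E[\xi_{i,a}E_i]=\sigma^2A_aW.\tag{8}$$

The perturbation changes $(UV^\top,\omega)$ by $O(\zeta)$. On a good step, Taylor's theorem shows that the $i$th sample has residual $e_i+O(\zeta^2)$. Its gradient in $W$ is $R_i(W+E_i)$, where $R_i$ is symmetric, has trace exactly zero, and equals $A(e_i)+O(b^2)$. Thus

$$W'=(I-\bar R)W-\frac1N\sum_iR_iE_i.\tag{9}$$

It follows that $X'=X-A(\bar e)X-XA(\bar e)+O(b^2)$ and $\omega'=\omega-J^\top\bar e+O(b^2)$. Therefore

$$z'-z=O(b),\qquad r'=(I-K)r-K\bar\xi+O(b^2).\tag{10}$$

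In particular, if the spectrum of $K$ lies in $[\alpha,2-\alpha]$ and $|r|$ is small in terms of $\alpha$, a good step satisfies

$$|r'|\le(1-\alpha/2)|r|+O(\zeta).\tag{11}$$

**Step 2: A growth criterion.** Let $\mathcal C$ be any compact set of regular solutions. Let $D$ and $d$ be continuous functions of the state, independent of $n$, with symmetric matrix and scalar values respectively.

A function $\Psi$ of the state *has drift $(D,d)$* if, from states near $\mathcal C$ where $\Psi$ is finite, every good step satisfies

$$\Psi'-\Psi\ge r^\top Dr+\eta-O(b^3).$$

Here $\eta$ must be a random variable with $\mathbb E\eta\ge\sigma^2d$ and with $|\eta|=O(b\zeta)$ for all outcomes.

A nonzero pair $(\Omega,\tau)$ with $\Omega\succeq0$ and $\tau\ge0$ is *stationary* at a solution if

$$\Omega=(I-K)\Omega(I-K)+\frac\tau NKGK.\tag{12}$$

The drift is *positive* there if $\operatorname{tr}(D\Omega)+\tau d>0$ for all stationary pairs. This is equivalent to the existence of a symmetric $M$ with

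$$D+(I-K)M(I-K)-M\succ0,\qquad d+\frac1N\operatorname{tr}(MKGK)>0.\tag{13}$$

Indeed, pairing (13) with a stationary pair gives positivity. Conversely, suppose no $M$ exists. The left sides of (13) then range over an affine space disjoint from an open convex cone. A separating functional is a nonzero pair with $\Omega\succeq0$ and $\tau\ge0$ that is nonpositive on this affine space. Its dependence on $M$ must vanish, which is (12). Taking $M=0$ shows that positivity fails.

**Lemma B.1.** *Suppose $\Psi$ has a drift that is positive on $\mathcal C$. There are $\varepsilon,c,C>0$ such that, with high probability,*

$$\Psi_{t_2}-\Psi_{t_1}\ge\frac{c(t_2-t_1)}n-C\big(|r_{t_1}|^2+|r_{t_2}|^2\big)-n^{-1/10}$$

*for all $t_1\le t_2\le H_n$ such that $\Psi_{t_1}$ is finite and $z_{t_1},\dots,z_{t_2-1}$ lie within $\varepsilon$ of $\mathcal C$.*

*Proof.* The conditions (13) are open in the state and convex in $M$. A partition of unity gives a smooth, compactly supported $M(z)$ that satisfies them with a uniform margin near $\mathcal C$.

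Put $\Phi=\Psi+r^\top M(z)r$. By (8) and (10), the two left sides of (13) form a drift for $\Phi$. On a good step,

$$b^3\le2\big(|r|+n^{-1/5}\big)\big(|r|^2+\zeta^2\big).$$

Since $\mathbb E\zeta^2=O(1/n)$, the margin absorbs this error when $\varepsilon$ is small. So, for some $c>0$, good steps satisfy

$$\Phi'-\Phi\ge2c|r|^2+\tilde\eta,\qquad\text{where }\ \mathbb E\tilde\eta\ge2c/n,\quad|\tilde\eta|=O(b\zeta).$$

In particular, $\mathbb E\tilde\eta^2=O\big((|r|^2+1/n)/n\big)$.

Let $\vartheta=n^{1/5}$. For small $\varepsilon$, good steps have $\vartheta|\tilde\eta|\le1$. We use $e^{-u}\le1-u+u^2$ for $|u|\le1$, noting that the right side is positive for every $u$. Since $\vartheta/n\to0$,

$$\mathbb E\big[e^{-\vartheta(\Phi'-\Phi)}\mathbf 1_{\rm good}\big]\le\exp\big(-2c\vartheta|r|^2-\vartheta\,\mathbb E\tilde\eta+\vartheta^2\,\mathbb E\tilde\eta^2\big)\le e^{-c\vartheta/n}.\tag{14}$$

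Fix $t_1$ and consider $\exp\big(-\vartheta[\Phi_t-\Phi_{t_1}-c(t-t_1)/n]\big)$. Stop this process when the state leaves the neighborhood, and set it to zero after any step that is not good. By (14) it is a nonnegative supermartingale. The probability that it ever exceeds $\exp(n^{1/10})$ is therefore at most $\exp(-n^{1/10})$. A union bound over $t_1\le H_n$, together with $|\Phi-\Psi|\le C|r|^2$, completes the proof. ∎

**Step 3: The drift of $\log\det X$.** We need a bound that is uniform as $X$ approaches a singular matrix. Fix $\delta>0$, on which the constants in $O(\cdot)$ may now depend. Put

$$S=(X+\delta I)^{-1},\qquad \Theta_\delta=\mathcal K(S).$$

Consider a good step from a state near $\mathcal C$ with $X\succ0$. By (9),

$$W'=(I-\bar R)(W-\Xi),\qquad \Xi=(I-\bar R)^{-1}\frac1N\sum_iR_iE_i.$$

Because $\operatorname{tr}\bar R=0$,

$$2\log\det(I-\bar R)=-2\bar e^\top\Gamma\bar e+O(b^3).$$

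Let $\Pi$ be the orthogonal projection onto the row space of $\mathbf E$. Since $\Xi=\Xi\Pi$, we have $(W-\Xi)(W-\Xi)^\top=X^-+\Delta$, where

$$X^-=W(I-\Pi)W^\top,\qquad \Delta=(W\Pi-\Xi)(W\Pi-\Xi)^\top.$$

The matrix $Y=Q\Pi Q^\top$ satisfies $0\preceq Y\preceq(2\zeta^2/s)I$, because $\mathbf E\mathbf E^\top\succeq sI/2$. Hence

$$\log\det X^--\log\det X=\log\det(I-Y)=-\operatorname{tr}Y+O(\zeta^4).$$

Moreover, $(X^-)^{-1}\succeq S$, $\Delta\succeq0$ and $\Delta=O(b^2)$. Therefore

$$\log\det(X^-+\Delta)-\log\det X^-\ge\log\det\big(I+\Delta^{1/2}S\Delta^{1/2}\big)=\operatorname{tr}(S\Delta)+O(b^4).$$

Expand $\Delta=X^{1/2}YX^{1/2}-\Xi W^\top-W\Xi^\top+\Xi\Xi^\top$, and use $X^{1/2}SX^{1/2}=I-\delta S$. Adding the three estimates gives

$$\log\frac{\det X'}{\det X}\ge\frac s{N^2}\sum_ie_i^\top\Theta_\delta e_i-2\bar e^\top\Gamma\bar e-\frac2N\sum_i\operatorname{tr}\big(SA(e_i)E_iW^\top\big)-\frac{2\delta}s\zeta^2\operatorname{tr}S-O(b^3).$$

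By (8), the third term has mean $-2\sigma^2\operatorname{tr}(\Lambda XS)\ge-4\sigma^2\operatorname{tr}\Gamma$. To handle the fourth, note that regularity gives, near $\mathcal C$,

$$\operatorname{tr}(\Theta_\delta G)\ge s\lambda_{\min}(\Gamma)\operatorname{tr}(S\Lambda)\ge c\operatorname{tr}S,$$

with $c$ independent of $\delta$. Since $\mathbb E\zeta^2=O(\sigma^2)$, the function $\log\det X$ has drift

$$D_\delta=\frac sN\Theta_\delta-2\Gamma,\qquad d_\delta=(1-C_1\delta)\frac sN\operatorname{tr}(\Theta_\delta G)-\frac2N\operatorname{tr}(\Gamma G)-4\operatorname{tr}\Gamma,$$

where $C_1$ does not depend on $\delta$. For $\delta<1/C_1$, both $D_\delta$ and $d_\delta$ increase as $\delta$ decreases.

**Step 4: Positivity below the floor.** Fix a regular solution with $\|K\|<x_{\rm floor}$. We show that the drift is positive there for small $\delta$.

The Gram matrix of the $2k$ matrices $S^{1/2}A_a$ and $S^{-1/2}A_a$ has diagonal blocks $\Theta_\delta$ and $\mathcal K(X)+2\delta\Gamma$, and off-diagonal block $2\Gamma$. Taking a Schur complement and using $\mathcal K(X)\preceq K$ gives

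$$\Theta_\delta\succeq4\Gamma(K+2\delta\Gamma)^{-1}\Gamma.\tag{15}$$

Let $v$ be a unit vector with $Kv=xv$, and put $\mu=v^\top\Gamma v$. By (15) and Cauchy–Schwarz,

$$v^\top\Theta_\delta v\ge\frac{4\mu^2}{x+2\delta\mu}.$$

So for small $\delta$, the matrix $D_\delta$ is positive definite on $\ker K$. It is also positive definite on $\ker(K-2I)$: if this space is nonzero, then $x_{\rm floor}>2$, so $s\mu\ge\kappa>N$.

In an eigenbasis of $K$, with eigenvalues $x_i$, equation (12) reads

$$(x_i+x_j-x_ix_j)\,\Omega_{ij}=\frac\tau Nx_ix_jG_{ij}.\tag{16}$$

If $\tau=0$, then $\Omega$ is block diagonal and supported on the eigenspaces for 0 and 2. Hence $\operatorname{tr}(D_\delta\Omega)>0$.

Otherwise normalize $\tau=1$. Since $G\succ0$, the diagonal of (16) forces all $x_i<2$. Then (16) determines $\Omega$ except for a positive semidefinite block on $\ker K$, whose contribution is nonnegative. If $K$ is singular, then $d_\delta\to\infty$ as $\delta\to0$, while $D_\delta\succeq-2\Gamma$. Positivity follows.

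It remains to treat $0\prec K\prec2I$. Put $B=s\Gamma\succeq\kappa I$, so that $G=K+B$. By (15),

$$\liminf_{\delta\to0}\frac{sN}4\big(\operatorname{tr}(D_\delta\Omega)+d_\delta\big)\ge I_+-I_-,$$

where

$$I_+=\operatorname{tr}\big(BK^{-1}B(\Omega+G)\big),\qquad I_-=\tfrac12\operatorname{tr}\big(B(N\Omega+G)\big)+N\operatorname{tr}B.$$

Write $h_i=h(x_i)$. Substituting (16) gives

$$I_-=\sum_i\frac{h_iB_{ii}}{2-x_i}+\sum_{i,j}\beta_{ij}B_{ij}^2,\qquad \beta_{ij}=\Big(2-\frac{2x_ix_j}{x_i+x_j}\Big)^{-1}.$$

The inequalities between the harmonic, geometric and arithmetic means give

$$\beta_{ij}\le\Big(2-\frac{x_i+x_j}2\Big)^{-1}\le\frac1{\sqrt{(2-x_i)(2-x_j)}}.$$

We now show that $I_+>I_-$ under either term in the definition of $x_{\rm floor}$.

*First case: $\|K\|<\operatorname{SF}_N(\kappa)$.* We have $\Omega=N^{-1}\sum_{l\ge0}(I-K)^lKGK(I-K)^l$ and $G\succeq K+\kappa I$. Hence

$$\Omega+G\succeq\operatorname{diag}(q_i),\qquad q_i=\frac{(x_i+\kappa)h_i}{N(2-x_i)},$$

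and so $I_+\ge\sum_{i,j}B_{ij}^2\,q_j/x_i$. The condition $g(x_i)>1$ is exactly

$$\frac{q_i}{x_i}>\frac{1+h_i/\kappa}{2-x_i}.$$

Since $B_{ii}\ge\kappa$, each diagonal term satisfies

$$B_{ii}^2\frac{q_i}{x_i}>\beta_{ii}B_{ii}^2+\frac{h_iB_{ii}}{2-x_i}.$$

For $i\ne j$,

$$\frac12\Big(\frac{q_j}{x_i}+\frac{q_i}{x_j}\Big)\ge\sqrt{\frac{q_iq_j}{x_ix_j}}\ge\beta_{ij}.$$

Summing gives $I_+>I_-$.

*Second case: $\|K\|<\min(1,\bar\kappa^2/(N+1))$.* Here $I_-\le(N+1)\operatorname{tr}B+\operatorname{tr}B^2$. Dropping $\Omega$ from $I_+$ gives

$$I_+\ge\sum_{i,j}B_{ij}^2\frac{x_j}{x_i}+\operatorname{tr}(K^{-1}B^3)\ge\operatorname{tr}B^2+\frac{\operatorname{tr}B^3}{\|K\|}>I_- .$$

**Step 5: Conclusion.** By (13), positivity is an open condition on the state, and it persists when $\delta$ decreases. By compactness, one $\delta$ works on all of $\mathcal C$. As long as the state remains within $\varepsilon$ of $\mathcal C$ and $t\le H_n$, Lemma B.1 gives

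$$\log\det X_t\ge-L+ct/n-O(1).$$

The left side is bounded above in this neighborhood. So the state leaves within $TLn$ steps for a suitable $T$, and $TLn\le H_n$ for large $n$. ∎

**Proof of Corollary 3.2.** Choose $x<x_1<\min(x_{\rm floor},2)$. The set $\{X\succeq0:\|K\|\le x_1\}$ is compact, since $\operatorname{tr}K=\operatorname{tr}(\Lambda X)$. Let $\mathcal C$ be the set of solutions in it. Let $t_*$ be the first time that $\|K\|>x_1$ or $\det X<d_0/2$. If $\mathcal C$ is empty, then $t_*=0$ for small $\varepsilon$.

Before $t_*$, the spectrum of $K$ lies in a fixed interval $[\alpha,2-\alpha]$, because $K\succeq2\lambda_{\min}(X)\Gamma$. By (11), $|r_t|\le|r_0|+o(1)$ for $t\le\min(t_*,H_n)$. For small $\varepsilon$, compactness places the states before $t_*$ in the neighborhood of Lemma B.1. Hence

$$\log\det X_t\ge\log d_0+ct/n-O(\varepsilon)-o(1).$$

Thus $t_*=O(n)$ and $\|K\|>x_1$ at time $t_*$. The sharpness differs from $\|K\|$ by at most $\|A(r)\|$, so it exceeds $x$ when $\varepsilon$ is small. ∎

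## C Proofs for the Example

**Properties of the floor.** Write

$$g=\Big(1+\frac\kappa x\Big)\cdot\frac{\kappa}{N}\cdot\frac h{h+\kappa}.$$

Since $h$ is nonincreasing in $x$, the function $g$ is strictly decreasing in $x$. It is strictly increasing in $\kappa$, since $\kappa/(h+\kappa)$ is. It is strictly decreasing in $N$, since $h/N$ is strictly decreasing and $h$ is nondecreasing in $N$. These facts give the uniqueness and monotonicity of $\operatorname{SF}_N$ and $x_*$.

The inequality $g(x)\ge1$ is equivalent to

$$(\kappa^2-Nx)h\ge\kappa x(N-h).$$

For $x\le\min(1,\kappa^2/N)$, the left side is nonnegative and the right side is nonpositive. For $\kappa^2\ge4N$ and $x=2-4/\kappa$, the left side is at least $2\kappa N$, which bounds the right side. This proves (5).

**Proof of Theorem 4.1.** Multiply $u,v$ by $\sqrt\rho$ and $y$ by $\rho$. We may then assume $\rho=1$ and $s=\kappa$. Put $\gamma=\kappa/N$ and $x=|u|^2+|v|^2$. Then $K=x$ and $G=x+\kappa$, and the sharpness differs from $x$ by at most $|r|$.

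Let $w_\pm=(u\pm v)/\sqrt2$, with perturbations $\epsilon_{i,\pm}$, and let $P_\pm=|w_\pm|^2$. Then $x=P_++P_-$ and $2u^\top v=P_+-P_-$. The update is exactly

$$w_\pm'=w_\pm\mp\frac1N\sum_ie_i(w_\pm+\epsilon_{i,\pm}).$$

On a good step from a bounded state, it follows that

$$P_\pm'=(1\mp\bar e)^2P_\pm+c_\pm+\frac\kappa{N^2}\sum_ie_i^2+O(b^2\zeta),\qquad c_\pm=\mp\frac2N\sum_ie_i\,w_\pm^\top\epsilon_{i,\pm}.\tag{17}$$

By (8), $\mathbb Ec_\pm=-2\sigma^2P_\pm$. For $\Psi=4P_+P_-=x^2-4(y+r)^2$, we obtain

$$\Psi'-\Psi=-2\bar e^2\Psi+\frac{4\kappa x}{N^2}\sum_ie_i^2+4(P_-c_++P_+c_-)+O(b^3).$$

Hence $\pm\Psi$ has drift $\pm(D,d)$, where

$$D=4\gamma x-2\Psi,\qquad d=4\gamma xG-\frac{2\Psi G}N-4\Psi.$$

At a solution, $\Psi=x^2-4y^2$. Up to scaling, the stationary pairs are as follows.

- For $0<x<2$, the only pair has $\tau=1$ and $\Omega=xG/(N(2-x))$. It gives
$$D\Omega+d=\frac{4x^2(h+\kappa)}{N(2-x)}\Big(g(x)+\frac{4y^2}{x^2}-1\Big).$$
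- For $x=2$, the only pair is $(1,0)$, and $D=8(\gamma+y^2-1)$.
- For $x>2$ there is no pair, so both drifts are positive.

The function $g(x)+4y^2/x^2$ decreases strictly to $\gamma+y^2$ at $x=2$. By compactness, states with $x$ in a compact interval and $|r|$ small are close to solutions with $x$ in the same interval. We can therefore apply Lemma B.1 interval by interval.

*(a)* Choose $\alpha>0$ with $x_0,x_*\in(2\alpha,2-2\alpha)$, and assume $\varepsilon<\alpha$. Up to and including the first exit of $x$ from $[\alpha,2-\alpha]$, inequality (11) gives $|r_t|=O(n^{-1/5})$. During this time, $x$ changes by $o(1)$ per step and $\Psi=x^2-4y^2+o(1)$.

Apply Lemma B.1 to $\Psi$ on $[\alpha,x_*-\varepsilon/2]$, and to $-\Psi$ on $[x_*+\varepsilon/2,2-\alpha]$. A stay of $j$ steps in the first interval raises $x^2$ by at least $cj/n-o(1)$. A stay in the second lowers it by at least as much.

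So $x$ reaches $(x_*-\varepsilon/2,x_*+\varepsilon/2)$ within $O(n)$ steps, without leaving $[\alpha,2-\alpha]$. Every later excursion starts within $o(1)$ of this middle interval and moves at most $o(1)$ farther away. This holds up to time $H_n$ and proves (a).

*(b)* Now $\Psi$ has positive drift on $[x_0/2,4]$, and $-\Psi$ has positive drift on $[3,4]$. Suppose $|r_t|\le\varepsilon$ for all $t\le Tn$. Up to the first exit from $[x_0/2,4]$, the steps of $x$ are $O(\varepsilon)$, and Lemma B.1 gives

$$x_t^2\ge x_0^2+ct/n-O(\varepsilon).$$

For small $\varepsilon$ and large $T$, the exit therefore occurs before $Tn$, and through the endpoint 4. Applying the lemma to $-\Psi$ during the final crossing of $[3,4]$ gives $16\le9+O(\varepsilon)$. This is a contradiction.

*(c)* Let $\gamma_1=\gamma-1>0$ and $\Phi=\Psi+2r^2=x^2-2r^2$. Fix $x_1>x_0$ and consider the states with $x\in[x_0/2,x_1]$. At solutions, the choice $M=2$ makes the left sides of (13) equal to $4\gamma_1x$ and $4x(\gamma G-x)$. Both are positive, so (14) holds whenever $|r|\le\varepsilon$, for some $\varepsilon>0$.

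For $|r|>\varepsilon$, equation (17) gives

$$x'=x+r^2(x-2+2\gamma_1)+O(\zeta),\qquad r'=r(1-x+r^2)+O(\zeta).$$

Expanding,

$$\Phi'-\Phi=r^4(\Phi+4\gamma_1^2)+4\gamma_1r^2\big(x-r^2(2-x)\big)+O(\zeta).$$

Since $|r|\le x/2$, we have $\Phi\ge0$ and $r^2(2-x)\le x/4$. So $\Phi'-\Phi\ge3\gamma_1xr^2-O(\zeta)$, and (14) holds here too.

The supermartingale argument of Lemma B.1 now gives $x_t^2\ge\Phi_t\ge x_0^2+ct/n-o(1)$ up to the exit from $[x_0/2,x_1]$. Hence $x$ exceeds $x_1$ within $O(n)$ steps. The sharpness is at least $x-|r|\ge x/2$, and $x_1$ was arbitrary. ∎

**Proof of Proposition 4.2.** We keep the normalization above, which leaves $\hat x$ unchanged. On the event used in part (a), inequality (11) gives

$$|r_t|\le C\sum_{l<t}(1-\alpha/2)^l\zeta_{t-1-l}.$$

Since $\mathbb E\zeta=O(\sigma)$, the variables $r_t/\sigma$ are bounded in probability, uniformly in $t\le H_n$. For fixed $j$, iterating (10) and using part (a) gives

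$$\frac{r_t}\sigma=(1-x_*)^j\,\frac{r_{t-j}}\sigma-x_*\sum_{l<j}(1-x_*)^l\,\frac{\bar\xi_{t-1-l}}\sigma+o_P(1).$$

Each sample satisfies $\xi_i/\sigma=u^\top Z_2+(v+\sigma Z_2)^\top Z_1$, with independent standard Gaussian vectors $Z_1,Z_2$. Condition on $Z_2$ and use $|v+\sigma Z_2|^2=|v|^2+\kappa+o_P(1)$. This shows that the law of $\bar\xi/\sigma$, given the past, converges in probability to $\mathcal N(0,(x_*+\kappa)/N)$ on each of these $j$ steps. Letting $n\to\infty$ and then $j\to\infty$,

$$\frac{r_t}\sigma\ \longrightarrow\ \mathcal N\Big(0,\frac{x_*(x_*+\kappa)}{N(2-x_*)}\Big).$$

The Hessian is $\nabla r\nabla r^\top$ plus a matrix of norm $|r|=o_P(1)$. Its top eigenvector therefore aligns with $\nabla r$. Since $\nabla\ell=r\nabla r$, we get $c_1=x_*r_t^2(1+o_P(1))$. Substituting $\beta=Nc_1/\sigma^2$ in (3) completes the proof. ∎
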